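# How Many Scores Does a Rejector Need? Conditional Independence and a Margin Make Convex Deferral Sublinear in the Number of Endpoints

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning-to-Defer for extractive question answering trains one score per agent and per answer endpoint, assuming that the endpoints are conditionally independent. We ask how far this number of scores can be reduced by any consistent convex surrogate with any decoder. We consider $K$ endpoints, a main model and $J$ experts, with unit error costs and consultation prices at most $1/2$. Agents may be randomized.

Under conditional independence alone, exactly $KJ$ scores are needed. If instead each endpoint has a best agent that leads by a small constant margin $\gamma$, then $\Theta(KJ)$ scores are needed. Under both assumptions, $O_\gamma\big(J\log(J+1)+\sqrt{KJ\log(J+1)}\big)$ scores suffice. This is optimal up to a logarithm when $K\le J$, and it is $O(\sqrt K)$ for fixed $J$ and $\gamma$. The separation already holds for one deterministic expert, and for the multi-label Hamming loss. Using $d\ll K$ scores forces a condition number exponential in $K/d$. Within its range of $d$, our surrogate attains the best exponent up to a logarithmic factor.

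## 1 INTRODUCTION

A deferral system for extractive question answering (EQA) decides which agent should supply the start of an answer and which should supply its end. Montreuil et al. (2024) learn these decisions with a small rejector that outputs $J+1$ scores per endpoint. They prove a consistency bound for a surrogate that adds one loss term per endpoint. Like much of the EQA literature, they assume that the endpoints are independent given the input.

The same design applies to any task with $K$ separately deferred outputs, such as extracting several spans or filling the fields of a form. It then uses about $KJ$ scores. One might expect independence to have no bearing on this number, because the deferral loss is additive and its Bayes rule depends only on the marginal law of each endpoint.

We show that this expectation is correct when agents can be tied, and wrong when they cannot. With ties allowed, $KJ$ scores are necessary even under independence, so the two-endpoint rejector can drop only one score per endpoint. With a constant margin between the best agent and the others, independence allows a convex surrogate with $O(\sqrt K)$ scores in total for a fixed pool of agents. A small constant margin without independence saves at most a constant factor.

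The construction uses a few scores to record linear combinations of the risks of all endpoints. Given these combinations, the labels of the *other* endpoints can stand in for repeated observations of any one endpoint. This lets the loss estimate the index of each best agent so accurately that many indices fit into the digits of a single score.

## 2 RELATED WORK

**Learning-to-Defer.** Consistent deferral surrogates were introduced by Mozannar and Sontag (2020), and developed for fixed agents by Mao et al. (2023). Montreuil et al. (2024) apply the latter approach to each endpoint of a span. Recent work on surrogates for several experts includes Liu et al. (2026) and Montreuil et al. (2026). Our lower bounds cover every convex surrogate, including those that couple the endpoints.

**Prediction Dimension.** The least number of scores of a consistent convex surrogate is the convex calibration dimension of Ramaswamy and Agarwal (2016). Their work gives the upper bound $K$ for the Hamming loss on $K$ labels. Their lower-bound method, refined by Finocchiaro et al. (2021), finds an affine family of distributions with a common surrogate minimizer. Zhang (2026a,b) recently obtained lower bounds for the F1 and Jaccard losses over all label distributions. The method does not directly apply to product distributions, which do not form a convex set.

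For product distributions we use the Borsuk–Ulam theorem, as in the theory of nonlinear widths (DeVore et al., 1989). For the margin class we combine the affine-family method with a count of sign patterns. That count is close in spirit to the $L^1$ rigidity of independent random variables (Malykhin, 2024).

**Label Compression.** Low-noise assumptions reduce the dimension needed for multiclass classification (Agarwal and Agarwal, 2015; Zhang and Scott, 2023; Nueve et al., 2024). Sparsity does so for multi-label prediction (Hsu et al., 2009). A margin at each endpoint gives neither a dominant outcome nor sparsity. Moreover, a dimension logarithmic in the number of allocations is still linear in $K$. We know of no earlier sublinear bound for the Hamming loss under independence and a fixed margin.

**Multi-Observation Losses.** Casalaina-Martin et al. (2017) show that one score can elicit a degree-$m$ polynomial of a distribution if the loss sees $m$ independent draws from it. We borrow their use of unbiased polynomial estimators. Our loss, however, sees one draw from each of $K$ unrelated distributions. Using auxiliary scores to make another statistic elicitable is also a known idea (Frongillo and Kash, 2021). Lemma 1 is a quantitative, vector-valued form of the fact that products of distinct generic linear forms span the polynomials of low degree (see Ardila and Postnikov, 2010).

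**Contributions.** In the model of Section 3:

(i) We prove that exactly $KJ$ scores are needed under independence, and bound the regret caused by using fewer.

(ii) We prove that $\Omega(KJ)$ scores are needed under a small constant margin.

(iii) Under both assumptions, we construct a convex surrogate whose number of scores is sublinear in $K$.

(iv) In the sublinear range that this construction reaches, we determine the exponent of the best condition number up to a logarithmic factor.

## 3 PRELIMINARIES

**Deferral with $K$ Endpoints.** The agents are $\mathcal A=\{0,\dots,J\}$, where $J\ge1$ and agent $0$ is the main model. We write $N=J+1$, and $\log$ is in base two. Let $Z^k_j\in\{0,1\}$ indicate that agent $j$ is wrong on endpoint $k\in[K]$. The cost of that agent is
$$c^k_j=Z^k_j+\beta_j,\qquad \beta_0=0,\quad 0\le\beta_j\le\tfrac12 .$$
An allocation $a\in\mathcal A^K$ incurs the loss $\ell_{\rm def}(a,Z)=\sum_kc^k_{a_k}$. For $K=2$, this is the true deferral loss of Montreuil et al. (2024) with $\alpha_j=1$.

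Let $P$ be the conditional law of $Z$ at an input $x$. The conditional risks and the regret are
$$\eta^k_j=\mathbb E_P[c^k_j],\qquad \Delta\ell_P(a)=\sum_{k}\Big(\eta^k_{a_k}-\min_j\eta^k_j\Big).$$
Agents may be randomized, as human annotators and sampled language models are, so $P$ can be any law on $\{0,1\}^{KN}$. We say explicitly when a lower bound also holds for deterministic agents.

**Convex Surrogates and Consistency.**

**Definition 1** (Convex surrogate). *A convex surrogate with $d$ scores consists of a convex set $\mathcal C\subseteq\mathbb R^d$, a loss $\Phi:\mathcal C\times\{0,1\}^{KN}\to[0,\infty)$ that is convex in its first argument, and a decoder $\psi:\mathcal C\to\mathcal A^K$.*

Write $\Phi_P(u)=\mathbb E_P[\Phi(u,Z)]$ and $\Delta\Phi_P(u)=\Phi_P(u)-\inf_{\mathcal C}\Phi_P$. The *gap* at $P$ is
$$g(P)=\inf\{\Delta\Phi_P(u):\Delta\ell_P(\psi(u))>0\}.$$
The surrogate is *consistent on a class* $\mathcal P$ if $g(P)>0$ for every $P\in\mathcal P$. This is the usual calibration condition. If it fails, Bayes consistency fails for a distribution supported on one input.

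Allowing $\Phi$ to read the input, the label and the agents' answers would not affect our lower bounds. The hard instances use one input, and the label and answers can be taken to be functions of $Z$.

**Two Assumptions.** The class $\mathcal P_{\rm ind}$ contains the laws under which the vectors $Z^1,\dots,Z^K$ are independent. Errors of different agents on the same endpoint may be dependent. For deterministic agents, conditional independence of the endpoint labels implies $P\in\mathcal P_{\rm ind}$.

The class $\mathcal P_\gamma$ contains the laws for which each endpoint $k$ has an agent $\pi^*_k$ with
$$\eta^k_j\ge\eta^k_{\pi^*_k}+\gamma\qquad\text{for all }j\ne\pi^*_k .$$
For such a law, $\pi^*=\pi^*(P)$ is the unique optimal allocation.

The multi-label Hamming loss is the case $J=1$, $\beta_1=0$, with two agents that always answer $0$ and $1$. The margin condition then becomes Massart's noise condition on each label.

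## 4 THE NUMBER OF SCORES NEEDED FOR OPTIMAL ALLOCATION

Least-squares regression on the $KJ$ differences $c^k_j-c^k_0$ is consistent for every law. We examine what each assumption can save from this baseline. All proofs are in the appendix.

### 4.1 Independence Alone

**Theorem 1** (Exact dimension under independence). *For every convex surrogate with $d<KJ$ scores, there are $P\in\mathcal P_{\rm ind}$ and $u_1,u_2,\ldots\in\mathcal C$ such that*
$$\Delta\Phi_P(u_n)\to0\qquad\text{and}\qquad \Delta\ell_P(\psi(u_n))\ge\frac\theta2\Big(K-\Big\lfloor\frac dJ\Big\rfloor\Big)\quad\text{for all }n,$$
*where $\theta=1/8$. Hence the least number of scores on $\mathcal P_{\rm ind}$ is exactly $KJ$.*

*If $\bar\beta=\sum_j\beta_j<1$, the same holds for deterministic agents and ordered endpoints in a passage of $K(N+1)$ tokens, with $\theta=(1-\bar\beta)/(2N+2)$.*

Take $K=2$ and $\bar\beta<1$. The log-softmax rejector of Montreuil et al. (2024) has $2J$ free scores, since each head is invariant under adding a constant. Theorem 1 shows that no consistent convex surrogate has fewer, even under that paper's modelling assumptions.

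Counting first-order optimality equations does not prove this. For independent variables with means $x_1,\dots,x_K$, both $\sum_kx_k=0$ and $\sum_{k<l}x_kx_l=0$ are linear constraints on the joint law. Yet these two equations force all $K$ means to vanish.

### 4.2 A Margin Alone

Theorem 1 uses laws near a tie, which a margin excludes. The order $KJ$ nevertheless persists if the endpoints may be dependent.

**Theorem 2** (Lower bound under a margin). *There is an absolute constant $\zeta>0$ such that, for $0<\gamma\le1/1200$, every convex surrogate consistent on $\mathcal P_\gamma$ has at least $\zeta KJ$ scores. For $J=1$, this holds even for deterministic agents.*

**Corollary 1.** *Let $0<\gamma\le1/1200$, and let a convex surrogate be consistent on $\mathcal P_{\rm ind}\cap\mathcal P_\gamma$. Then it has at least $\zeta J$ scores. If its loss has the form $\sum_k\Phi^k(u,Z^k)$, it has at least $\zeta KJ$ scores.*

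Thus a loss with one term per endpoint gains nothing from independence, even if its terms share all their scores.

### 4.3 A Sublinear Surrogate under Both Assumptions

For a polynomial $G$, let $\|G\|_1$ be the sum of the absolute values of its coefficients. The first lemma estimates polynomials of the risk vector $\eta^k\in\mathbb R^N$. It uses auxiliary scores whose number does not depend on $K$.

**Lemma 1** (Estimation from the other endpoints). *For every $m\ge1$ there are vectors $a_1,\dots,a_K$ in the unit ball of $\mathbb R^{2m}$ with the following property. Set*
$$M(Z)=\Big(\sum_kc^k_j\,a_k\Big)_{j\in\mathcal A},\qquad \mathcal S=\big\{s\in(\mathbb R^{2m})^N:\|s_j\|\le2K\text{ for all }j\big\}.$$
*For every $k$ and every polynomial $G:\mathbb R^N\to\mathbb R$ of degree at most $m$, there is a function $T^k(s,Z)$, polynomial in $s$, such that*
$$\mathbb E_P\big[T^k(s^*,Z)\big]=G(\eta^k)\qquad\text{for all }P\in\mathcal P_{\rm ind},\text{ where }s^*=\mathbb E_P[M(Z)].$$
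*On $\mathcal S$, the value, gradient and Hessian of $T^k(\cdot,Z)$ have norm at most $\|G\|_1\,m^2(8K^3)^m$.*

The second lemma shows that, under a margin, a polynomial of low degree approximates the index of the best agent.

**Lemma 2** (Selector polynomial). *For $\gamma\in(0,1]$ and $\varepsilon\in(0,1/2]$, there are an integer $m$ with $\log(1/\varepsilon)\le m=O(\gamma^{-4}\log(N/\varepsilon))$ and a polynomial $G$ of degree at most $m$, with $\|G\|_1\le N^{5m}$, such that*
$$|G(\eta)-j^*|\le\varepsilon$$
*whenever $\eta\in[0,2]^N$ and $\eta_j\ge\eta_{j^*}+\gamma$ for all $j\ne j^*$.*

**Formulating the Surrogate.** Fix an integer $B\ge1$. Split the endpoints into $D=\lceil K/B\rceil$ groups $\mathcal K_1,\dots,\mathcal K_D$ of size at most $B$. Number the endpoints within each group by $p(k)=0,1,\dots$.

Take $m$ and $G$ from Lemma 2 with $\varepsilon=N^{-B}/8$, and take $T^k$ from Lemma 1. Define
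$$U_i(s,Z)=\sum_{k\in\mathcal K_i}N^{p(k)}\,T^k(s,Z),\qquad W=N^{B+5m}m^2(8K^3)^m,\qquad A=64D^2W^4 .$$
The scores are $(s,v)\in\mathcal C=\mathcal S\times[-N^B,N^B]^D$, and the loss is
$$\Phi\big((s,v),Z\big)=A\,\|s-M(Z)\|^2+\sum_{i=1}^D\Big(v_i^2-2v_i\,U_i(s,Z)+W^2\Big).\tag{1}$$

The decoder rounds $v_i$ to a nearest integer in $\{0,\dots,N^{|\mathcal K_i|}-1\}$ and writes that integer in base $N$. Endpoint $k\in\mathcal K_i$ goes to the agent named by digit $p(k)$.

For a measurable rejector $r:\mathcal X\to\mathcal C$, let $\mathcal E_\Phi(r)$ and $\mathcal E_{\ell_{\rm def}}(\psi\circ r)$ be its surrogate and deferral risks. A star denotes the infimum over all measurable rules.

**Theorem 3** (Sublinear convex surrogate). *Let $\gamma\in(0,1]$. The loss (1) is convex and uses $O(\gamma^{-4}BJ\log N)+\lceil K/B\rceil$ scores. Its gap is at least $1/8$ on $\mathcal P_{\rm ind}\cap\mathcal P_\gamma$.*

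*Consequently, if the conditional law lies in this class at almost every input, every rejector $r$ satisfies*
$$\Pr\big[\psi(r(X))\ne\pi^*(X)\big]\le8\big(\mathcal E_\Phi(r)-\mathcal E^*_\Phi\big),\qquad \mathcal E_{\ell_{\rm def}}(\psi\circ r)-\mathcal E^*_{\ell_{\rm def}}\le12K\big(\mathcal E_\Phi(r)-\mathcal E^*_\Phi\big).$$
*For $B=\big\lceil\sqrt{K/(J\log N)}\,\big\rceil$, the number of scores is*
$$O_\gamma\Big(J\log N+\sqrt{KJ\log N}\Big).$$

For fixed $\gamma\le1/1200$, the results compare as follows.

| Assumption | Scores, $J$ fixed | Scores, $K\le J$ |
|---|---|---|
| Independence | exactly $KJ$ | exactly $KJ$ |
| Margin | $\Theta(K)$ | $\Theta(KJ)$ |
| Both | $O(\sqrt K)$ | between $\Omega(J)$ and $O(J\log N)$ |

### 4.4 The Price in Conditioning

Rescaling a loss changes its gap, so the constant $1/8$ has no meaning in isolation. The scale-free quantity is the *condition number*
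$$\kappa=\frac{L\cdot\operatorname{diam}(\mathcal C)}{\inf_{P\in\mathcal P_{\rm ind}\cap\mathcal P_\gamma}g(P)},$$
where $L$ is the largest Euclidean Lipschitz constant of the functions $\Phi(\cdot,z)$. We set $\kappa=\infty$ if $L$ or the diameter is infinite, or if the denominator vanishes.

**Theorem 4** (Scores versus conditioning). *Let $0<\gamma\le1/4$. Every convex surrogate with $d\ge1$ scores satisfies*
$$\log(1+4\kappa)\ge\frac Kd\log N .$$
*Conversely, there is a constant $C_\gamma$ such that, whenever $C_\gamma\sqrt{KJ\log N}\le d\le K$, some surrogate of the form (1) has at most $d$ scores and*
$$\log(1+4\kappa)\le C_\gamma\,\frac Kd\,\log N\cdot\log(KN).$$

For fixed $J$ and $\gamma$, independence therefore allows any fixed fraction of $K$ scores, for large $K$, with a condition number polynomial in $K$. Without independence, Theorem 2 rules out small fractions at any condition number when $\gamma\le1/1200$.

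## 5 CONCLUSION

For convex deferral surrogates, one score per expert and per endpoint is exactly optimal under conditional independence. It is optimal in order under a small constant margin. When both assumptions hold, it is polynomially wasteful, although the target loss depends only on marginals.

The saving is asymptotic in $K$ and does not improve the two-endpoint rejector, for which our contribution is the lower bounds. It also concerns representation only. Large savings force poor conditioning, and we do not claim that (1) can be evaluated efficiently. Finally, we do not know whether $\sqrt K$ is optimal for fixed $J$ and $\gamma$ when conditioning is unrestricted. In that regime we have no lower bound that grows with $K$.

## A APPENDIX

### A.1 A Continuity Lemma

The following lemma lets us handle surrogates whose infima are not attained.

**Lemma 3.** *Let $P_n\to P$, where all these laws have the same support. Then $\inf\Phi_{P_n}\to\inf\Phi_P$. Moreover, $\Delta\Phi_{P_n}(u_n)\to0$ implies $\Delta\Phi_P(u_n)\to0$.*

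*Proof.* The support is finite, so there are numbers $\rho_n\to1$ with $\rho_n^{-1}P\le P_n\le\rho_nP$. Since $\Phi\ge0$, we have $\rho_n^{-1}\Phi_P\le\Phi_{P_n}\le\rho_n\Phi_P$ on all of $\mathcal C$. Both claims follow. ∎

### A.2 Proof of Theorem 1

**A family of product laws.** Let $H=\{h\in\mathbb R^N:\sum_jh_j=0\}$, which has dimension $J$. The function $\operatorname{osc}(h)=\max_jh_j-\min_jh_j$ is a norm on $H$, and $\|h\|_\infty\le\operatorname{osc}(h)$.

For $h=(h^1,\dots,h^K)\in H^K$ with every $\operatorname{osc}(h^k)\le\theta$, we define $P_h\in\mathcal P_{\rm ind}$ so that $\eta^k_j=\lambda+h^k_j$ for a constant $\lambda$.

- *Randomized agents.* Let all bits $Z^k_j$ be independent, with means $\frac34-\beta_j+h^k_j\in[\frac18,\frac78]$. Then $\lambda=\frac34$.
- *Deterministic agents.* Give endpoint $k$ the $k$-th block of $N+1$ tokens. The agents answer $N$ distinct tokens of this block. Put $p_0=(1-\bar\beta)/(N+1)=2\theta$. Independently across $k$, the label equals the answer of agent $j$ with probability $p_0+\beta_j-h^k_j>0$, and equals the remaining token with probability $p_0$. These probabilities sum to one, and $\lambda=1-p_0$.

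In each case, $P_h$ is continuous in $h$ and its support does not depend on $h$. For every allocation $a$,
$$\Delta\ell_{P_h}(a)+\Delta\ell_{P_{-h}}(a)=\sum_k\operatorname{osc}(h^k).\tag{2}$$

**A sphere inside the family.** Let $q=\lfloor d/J\rfloor<K$. The $H$-valued polynomials in one variable of degree at most $q$ form a space of dimension $(q+1)J\ge d+1$. Let $\Sigma$ be its unit sphere in some Euclidean norm.

For $w\in\Sigma$, at least $K-q$ of the vectors $w(1),\dots,w(K)$ are nonzero. The $(K-q)$-th largest of the numbers $\operatorname{osc}(w(k))$ is therefore positive. It is continuous in $w$, so it is at least some $\rho>0$ throughout $\Sigma$. Define
$$h^k(w)=\frac{\theta\,w(k)}{\max\{\rho,\operatorname{osc}(w(k))\}} .$$
The map $w\mapsto h(w)$ is continuous and odd, and $\sum_k\operatorname{osc}(h^k(w))\ge\theta(K-q)$.

**Antipodal laws with common near-minimizers.** Fix $n$. By Lemma 3, the sets
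$$\{w\in\Sigma:\Delta\Phi_{P_{h(w)}}(u)<1/n\},\qquad u\in\mathcal C,$$
are open. They cover $\Sigma$. Take a finite subcover, and average the corresponding points $u$ with a subordinate partition of unity. By convexity, this gives a continuous map $f_n:\Sigma\to\mathcal C$ with $\Delta\Phi_{P_{h(w)}}(f_n(w))<1/n$ for every $w$.

The Borsuk–Ulam theorem states that a continuous map from a sphere of dimension at least $d$ to $\mathbb R^d$ takes the same value at some pair of antipodal points. So there is $w_n$ with $f_n(w_n)=f_n(-w_n)=:u_n$.

Pass to a subsequence along which $w_n\to w$ and $\psi(u_n)$ is constant. By Lemma 3, the surrogate regret of $u_n$ tends to zero under both $P_{h(w)}$ and $P_{-h(w)}$. By (2), the deferral regret of $\psi(u_n)$ is at least $\theta(K-q)/2$ under one of these laws. ∎

### A.3 Proof of Theorem 2

Let $P$ make all bits independent, with $\eta^k_0=\frac34-2\gamma$ and $\eta^k_j=\frac34$ for $j\ge1$. Then $P\in\mathcal P_\gamma$, and $\pi^*(P)$ assigns every endpoint to agent $0$.

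Put $\xi=Z-\mathbb E_PZ$, $\mathcal I=\{(k,j):j\ge1\}$ and $n=|\mathcal I|=KJ$. For $i\in\mathcal I$, the bit $Z_i$ has mean in $[\frac14,\frac34]$, so its variance is at least $\frac3{16}$.

**Step 1: $d$ equations that preserve the decision.** The set $\mathcal Q=\{Q\in\mathcal P_\gamma:Q\ge P/2\}$ is compact, and its members have full support. The allocation $\pi^*(Q)$ is locally constant on $\mathcal Q$. Hence there is $g_0>0$ such that
$$Q\in\mathcal Q,\quad\Delta\Phi_Q(u)<g_0\quad\Longrightarrow\quad\psi(u)=\pi^*(Q).$$
Otherwise, a convergent subsequence of counterexamples would contradict consistency at its limit, by Lemma 3. By compactness and Lemma 3 again, some finite set $\mathcal N\subseteq\mathcal C$ contains a point of regret less than $g_0$ for each $Q\in\mathcal Q$.

On the convex hull of $\mathcal N$, define
$$\tilde\Phi(u,z)=\min\Big\{\sum_{v\in\mathcal N}\lambda_v\Phi(v,z):\ \lambda\ge0,\ \sum_v\lambda_v=1,\ \sum_v\lambda_vv=u\Big\},$$
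and set $\tilde\Phi=\infty$ elsewhere. These functions are polyhedral and convex. They dominate $\Phi$ and agree with it on $\mathcal N$. Thus, for $Q\in\mathcal Q$, every minimizer of $\tilde\Phi_Q$ has $\Phi$-regret less than $g_0$ and is decoded as $\pi^*(Q)$.

Let $u^*$ minimize $\tilde\Phi_P$. For polyhedral convex functions with a common domain, the subdifferential of a sum is the sum of the subdifferentials (Rockafellar, 1970, Theorem 23.8). So there are vectors $V(z)\in\partial\tilde\Phi(u^*,z)\subseteq\mathbb R^d$ with $\mathbb E_PV=0$.

If a law $R$ satisfies $\mathbb E_RV=0$, then $u^*$ also minimizes $\tilde\Phi_Q$ for $Q=(P+R)/2$. Therefore
$$\mathbb E_RV=0\ \text{ and }\ \tfrac{P+R}2\in\mathcal P_\gamma\quad\Longrightarrow\quad\pi^*\big(\tfrac{P+R}2\big)=\pi^*(P).\tag{3}$$

**Step 2: $V$ is correlated with every expert's error bit.** The polytope $\mathcal M=\{\mathbb E_R\xi:\mathbb E_RV=0\}$ contains $0$. Fix $i=(k,j)\in\mathcal I$. We claim that $\mathcal M$ misses the cube $\{y:\|y+8\gamma e_i\|_\infty\le\gamma\}$.

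Suppose that $y=\mathbb E_R\xi$ lies in both sets. The risks under $(P+R)/2$ are $\eta+y/2$.

- On each endpoint other than $k$, agent $0$ has risk at most $\frac34-\frac32\gamma$, and all other agents have risk at least $\frac34-\frac12\gamma$.
- On endpoint $k$, agent $j$ has risk at most $\frac34-\frac72\gamma$, and all other agents have risk at least $\frac34-\frac52\gamma$.

This contradicts (3), which proves the claim.

Strict separation now gives $\mu$ with $\|\mu\|_1=1$ such that
$$\langle\mu,y\rangle>\gamma-8\gamma\mu_i\ge-7\gamma\qquad\text{for all }y\in\mathcal M .$$
Taking $y=0$ shows that $\mu_i>\frac18$. Let $\phi_i=\langle\mu,\xi\rangle$. Then $|\phi_i|\le1$ and, by independence, $\mathbb E_P[\xi_i\phi_i]\ge\frac3{128}$.

Linear programming duality gives
$$\max_{w\in\mathbb R^d}\min_z\big(\phi_i(z)-\langle w,V(z)\rangle\big)=\min\{\mathbb E_R\phi_i:\mathbb E_RV=0\}\ge-7\gamma .$$
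Let $w_i$ attain the maximum, and put $f_i=\langle w_i,V\rangle$. The function $\phi_i-f_i$ has $P$-mean zero and is at least $-7\gamma$. Hence $\mathbb E_P|\phi_i-f_i|\le14\gamma$.

Let $\bar f_i$ be $f_i$ clipped to $[-1,1]$. Clipping does not increase the distance to $\phi_i$, so
$$\mathbb E_P[\xi_i\bar f_i]\ge\tfrac3{128}-14\gamma\ge\tfrac3{256}.$$
Since $\bar f_i=-1+\int_{-1}^1\mathbf 1\{f_i>t\}\,dt$, there is a threshold $t_i$ for which $\chi_i=\mathbf 1\{\langle w_i,V\rangle>t_i\}$ satisfies $\mathbb E_P[\xi_i\chi_i]\ge\frac3{512}$. In particular, $d\ge1$.

**Step 3: counting.** We may assume $d\le n$. The vector $\chi=(\chi_i)_{i\in\mathcal I}$ records which of $n$ fixed halfspaces of $\mathbb R^d$ contain $V$. Its range $\mathcal B$ therefore has size at most $\sum_{r\le d}\binom nr\le(en/d)^d$.

By Hoeffding's lemma, $\sum_ib_i\xi_i$ is sub-Gaussian with variance proxy $n/4$ for each $b\in\{0,1\}^{\mathcal I}$. The maximal inequality for sub-Gaussian variables gives
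$$\frac{3n}{512}\le\mathbb E_P\max_{b\in\mathcal B}\sum_{i\in\mathcal I}b_i\xi_i\le\sqrt{\frac n2\,d\ln\frac{en}d}.$$
Thus $\frac dn\ln\frac{en}d\ge2\big(\frac3{512}\big)^2$. This bounds $d/n$ below by an absolute constant.

**One deterministic expert.** Let the two agents give different answers at each endpoint, and let the label be one of these answers. Restrict all laws to the resulting patterns $Z^k_0=1-Z^k_1$. Take $P$ to be the product law with $\mathbb E_PZ^k_1=\frac{1-\beta_1}2+\gamma\in[\frac14,\frac34]$, and keep only the coordinates of $\xi$ in $\mathcal I$.

Under $(P+R)/2$ we have $\eta^k_1-\eta^k_0=2\gamma+y_k$. On the cube of Step 2, this difference is at most $-5\gamma$ at one endpoint and at least $\gamma$ at the others. This again contradicts (3), and the rest of the proof is unchanged. ∎

### A.4 Proof of Corollary 1

For the first claim, fix a product law with margin $\gamma$ on endpoints $2,\dots,K$, and average $\Phi$ over it. Keep only the first coordinate of the decoder. The result is a convex surrogate for one endpoint that is consistent on $\mathcal P_\gamma$. Theorem 2 with $K=1$ applies.

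For the second claim, both $\Phi_P$ and $\Delta\ell_P$ depend only on the marginal laws of $Z^1,\dots,Z^K$. Replacing $P\in\mathcal P_\gamma$ by the product of these marginals preserves the margin and the gap. So the surrogate is consistent on all of $\mathcal P_\gamma$, and Theorem 2 applies. ∎

### A.5 Proof of Lemma 1

**The vectors.** Draw $a_1,\dots,a_K$ independently and uniformly from the unit ball of $\mathbb R^{2m}$. Let $\omega_r$ be the volume of the unit ball of $\mathbb R^r$. The unit ball of $\mathbb R^{2m}$ contains a product of two $m$-dimensional balls of radius $1/\sqrt2$, so $\omega_{2m}\ge2^{-m}\omega_m^2$.

The probability that $a_k$ lies within distance $1/(4K)$ of a fixed subspace of dimension at most $m$ is therefore at most
$$\frac{\omega_m^2(4K)^{-m}}{\omega_{2m}}\le(2K)^{-m}.$$
There are at most $K^m$ pairs $(k,S)$ with $S\subseteq[K]\setminus\{k\}$ and $|S|<m$. By a union bound, we can fix the vectors so that, for all these pairs, $a_k$ is at distance at least $1/(4K)$ from the span of $\{a_l:l\in S\}$.

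Take the component of $a_k$ orthogonal to this span and divide it by its squared norm. This gives a vector $b_{k,S}$ with
$$\langle b_{k,S},a_k\rangle=1,\qquad\langle b_{k,S},a_l\rangle=0\ \ (l\in S),\qquad\|b_{k,S}\|\le4K .$$
Since $s^*_j=\sum_l\eta^l_ja_l$, it follows that
$$\eta^k_j=\langle b_{k,S},s^*_j\rangle-\sum_{l\notin S\cup\{k\}}\langle b_{k,S},a_l\rangle\,\eta^l_j .\tag{4}$$

**The estimator.** Fix $k$. For a word $w=j_1\cdots j_r$ over $\mathcal A$, write $\eta^k_w=\eta^k_{j_1}\cdots\eta^k_{j_r}$. For $S\subseteq[K]\setminus\{k\}$ with $|S|+r\le m$, we define $T_{w,S}(s,Z)$ recursively. It equals $1$ for the empty word, and
$$T_{jw,S}=\langle b_{k,S},s_j\rangle\,T_{w,S}-\sum_{l\notin S\cup\{k\}}\langle b_{k,S},a_l\rangle\,c^l_j\,T_{w,S\cup\{l\}} .$$

By induction on the length of the word, $T_{w,S}$ depends on $Z$ only through endpoints outside $S\cup\{k\}$. Under $P\in\mathcal P_{\rm ind}$, the cost $c^l_j$ is therefore independent of $T_{w,S\cup\{l\}}(s^*,Z)$. A second induction, using (4), gives
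$$\mathbb E_P\,T_{jw,S}(s^*,Z)=\Big(\langle b_{k,S},s^*_j\rangle-\sum_{l\notin S\cup\{k\}}\langle b_{k,S},a_l\rangle\eta^l_j\Big)\eta^k_w=\eta^k_{jw}.$$
Define $T^k$ by replacing each monomial of $G$ with $T_{w,\emptyset}$, for a word $w$ representing that monomial.

**The bounds.** For a word of length $r\le m$, the function $T_{w,\emptyset}$ is a sum of at most $K^r$ products of $r$ affine functions of $s$. On $\mathcal S$, each factor has absolute value and gradient norm at most $8K^2$. By the product rule, the value, gradient and Hessian of $T_{w,\emptyset}$ have norm at most $m^2(8K^3)^m$. Summing over the monomials of $G$ finishes the proof. ∎

### A.6 Proof of Lemma 2

Let $I=\lceil4/\gamma\rceil$, and let $t_i=i\gamma/2$ for $i\in[I]$. Set
$$n=\big\lceil32\gamma^{-2}\ln(I^2N^{I+1}/\varepsilon)\big\rceil,\qquad m=In,\qquad\delta=e^{-n\gamma^2/32}.$$
Then $\log(1/\varepsilon)\le m=O(\gamma^{-4}\log(N/\varepsilon))$.

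For $t\in[0,2]$, define
$$\sigma_i(t)=\Pr\Big[\tfrac2n\operatorname{Bin}(n,t/2)\le t_i+\tfrac\gamma4\Big].$$
This is a polynomial of degree at most $n$ with values in $[0,1]$. Its binomial expansion gives $\|\sigma_i\|_1\le(\frac12+\frac32)^n=2^n$. By Hoeffding's inequality, $\sigma_i(t)\ge1-\delta$ for $t\le t_i$, and $\sigma_i(t)\le\delta$ for $t\ge t_i+\gamma/2$.

For an array $v\in[0,1]^{I\times N}$, let
$$F(v)=\sum_{i=1}^I\Big(\sum_jj\,v_{ij}\Big)\prod_{l<i}\Big(1-\sum_jv_{lj}\Big),$$
and put $G(\eta)=F\big((\sigma_i(\eta_j))_{i,j}\big)$. The degree of $G$ is at most $m$, and $\|G\|_1\le IN(2N2^n)^I\le N^{5m}$.

In each term of $F$, the first factor is bounded by $N^2$ and is $N^2$-Lipschitz in the sup norm. Every other factor is bounded by $N$ and is $N$-Lipschitz. So $F$ is $I^2N^{I+1}$-Lipschitz.

Now let $\eta$ satisfy the margin condition, and put $v_{ij}=\sigma_i(\eta_j)$. Let $i^*$ be the least index with $t_{i^*}\ge\eta_{j^*}$. Then $t_{i^*}\le\eta_{j^*}+\gamma/2$. Hence $\eta_j\ge t_i+\gamma/2$ whenever $i\le i^*$ and $j\ne j^*$.

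Form $v'$ from $v$ by setting these entries $(i,j)$ to $0$, and the entry $(i^*,j^*)$ to $1$. Then $\|v-v'\|_\infty\le\delta$. The terms of $F(v')$ with $i>i^*$ vanish, and the others telescope:
$$F(v')=j^*\sum_{i\le i^*}v'_{ij^*}\prod_{l<i}(1-v'_{lj^*})=j^*\Big(1-\prod_{l\le i^*}(1-v'_{lj^*})\Big)=j^*.$$
Therefore $|G(\eta)-j^*|\le I^2N^{I+1}\delta\le\varepsilon$. ∎

### A.7 Proof of Theorem 3

The number of scores is $2mN+D$, and $m=O(\gamma^{-4}B\log N)$. By Lemma 1, the value, gradient and Hessian of each $U_i(\cdot,Z)$ have norm at most $W$ on $\mathcal S$. Also, $|v_i|\le N^B\le W$. The bound $|U_i|\le W$ shows that $\Phi\ge0$.

**Convexity.** The second derivative of (1) in a direction $(\dot s,\dot v)$ is
$$2A\|\dot s\|^2+\sum_i\Big(2\dot v_i^2-4\dot v_i\langle\nabla U_i,\dot s\rangle-2v_i\nabla^2U_i[\dot s,\dot s]\Big).$$
Since $4W|\dot v_i|\|\dot s\|\le\dot v_i^2+4W^2\|\dot s\|^2$, this is at least
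$$(2A-6DW^2)\|\dot s\|^2+\|\dot v\|^2 .$$
So $\Phi(\cdot,Z)$ is strongly convex on $\mathcal C$ for every $Z$.

**The gap.** Fix $P\in\mathcal P_{\rm ind}\cap\mathcal P_\gamma$. Put $t_i(s)=\mathbb E_PU_i(s,Z)$ and $t^*_i=t_i(s^*)$. The integer that encodes the optimal allocation on group $i$ is
$$n_i=\sum_{k\in\mathcal K_i}N^{p(k)}\pi^*_k .$$
Lemmas 1 and 2 give $|t^*_i-n_i|\le N^B\varepsilon=\frac18$. Since also $\|s_j^*\|\le\frac32K$, the point $(s^*,t^*)$ lies in $\mathcal C$.

For any $(s,v)\in\mathcal C$,
$$\begin{aligned}
\Delta\Phi_P(s,v)&\ge\Phi_P(s,v)-\Phi_P(s^*,t^*)\\
&=A\|s-s^*\|^2+\|v-t^*\|^2-2\sum_iv_i\big(t_i(s)-t^*_i\big)\\
&\ge\|v-t^*\|^2+A\|s-s^*\|^2-2DW^2\|s-s^*\|\\
&\ge\|v-t^*\|^2-\frac{D^2W^4}{A}\\
&=\|v-t^*\|^2-\frac1{64}.
\end{aligned}$$
If the decoder does not return $\pi^*$, then $|v_i-n_i|\ge\frac12$ for some $i$, and so $|v_i-t^*_i|\ge\frac38$. The regret is then at least $\frac9{64}-\frac1{64}=\frac18$.

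**The risk bounds.** We have shown that
$$\mathbf 1\{\psi(u)\ne\pi^*(P)\}\le8\,\Delta\Phi_P(u).$$
The minimizer of $\Phi_P$ is unique and continuous in $P$. Hence the expected conditional surrogate regret of $r$ equals $\mathcal E_\Phi(r)-\mathcal E^*_\Phi$. Integrating over $X$ gives the first bound. The second follows because $\Delta\ell_P\le\frac32K$. Substituting the stated value of $B$ gives the last claim. ∎

### A.8 Proof of Theorem 4

**Lower bound.** Assume $\kappa<\infty$, and let $g_0>0$ be the denominator in its definition. Every allocation $a\in\mathcal A^K$ is optimal for some $P_a\in\mathcal P_{\rm ind}\cap\mathcal P_\gamma$. For example, take independent bits with risk $\frac34-\gamma$ for the selected agents and $\frac34$ for the others.

Choose $u_a$ with $\Delta\Phi_{P_a}(u_a)<g_0/2$. Then $\psi(u_a)=a$. If $\|u_a-u_{a'}\|\le g_0/(2L)$, then $\Delta\Phi_{P_a}(u_{a'})<g_0$, which forces $a'=a$.

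The $N^K$ balls of radius $g_0/(4L)$ around the points $u_a$ are therefore disjoint. They lie in one ball of radius $\operatorname{diam}(\mathcal C)+g_0/(4L)$. Comparing volumes gives $N^K\le(1+4\kappa)^d$.

**Upper bound.** Take $B=\lceil4K/d\rceil\le5K/d$ in (1). If $C_\gamma$ is large enough, the condition $d\ge C_\gamma\sqrt{KJ\log N}$ gives
$$D\le\frac d4+1\le\frac d2\qquad\text{and}\qquad 2mN=O_\gamma\Big(\frac{KJ\log N}{d}\Big)\le\frac d2 .$$
So the surrogate has at most $d$ scores.

Since $B\le m$, both $W$ and $A$ are $(KN)^{O(m)}$. The same bound holds for the Lipschitz constant of (1) and for the diameter of $\mathcal C$. The gap is at least $\frac18$, so
$$\log(1+4\kappa)=O\big(m\log(KN)\big)=O_\gamma\Big(\frac Kd\log N\cdot\log(KN)\Big).\qquad∎$$
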